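# Information Provision with Pairwise Information Overload

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller personalizes a product page by choosing which of $m$ product features to show to customers described by $n$ covariates. In the logit model of Keskin, Li, and Li, information overload is an unknown multiple of a known function of the number of features shown. We let this function be unknown, and we give every pair of features its own unknown nonnegative overload cost. We assume i.i.d. customers and bounded preference and overload terms. For large $m$ and small $\varepsilon$, we show that the minimax number of customers needed to come within $\varepsilon$ of the best personalized click rate is, up to logarithmic factors,

$$\frac{m^2}{\varepsilon^2}\Big(n+1+\min\{m,\varepsilon^{-2}\}\Big).$$

At any fixed accuracy, this matches the traffic needed when there is no overload at all. Experiments that do not adapt to clicks need at least order $m^3/\varepsilon^2$ customers, and so do all experiments if three-way overload costs are allowed. Our policy estimates the click rates of all $2^m$ pages at once by repeatedly searching for errors in its own overload estimate. The bounds count customers; the policy is not computationally efficient.

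**Keywords:** information overload, binary logit, adaptive experimentation, sample complexity, interactions.

## 1 Introduction

Adding information to a product page can make customers less likely to act on it. Keskin, Li, and Li (n.d.), henceforth KLL, document this effect and study a seller who learns it from clicks. Their seller knows the shape of the overload in advance, and the overload depends only on how many features appear. In practice, two dense tables may be tiring together even though either one sits comfortably beside a photograph. A seller therefore needs to learn which information overloads her customers, as well as how much. We ask how much traffic this takes.

### 1.1 Motivating Example

The field experiment of KLL has two optional features, text and graphics. In their data, text alone raises the log-odds of a click by $0.66$, and graphics alone raise it by $0.12$. Showing both lowers it by $0.06$. The estimated cost of the pair is thus $0.84$.

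With two features, a cost attached to this pair cannot be distinguished from a cost attached to the count. With fifty features there are 1,225 pairs, and a count-based model forces all of them to have the same cost. Dropping this restriction raises the number of overload parameters to order $m^2$. It also destroys the ranking structure of the optimal page, since the clairvoyant's problem now contains Max-Cut. One might expect a much longer experiment to be necessary.

### 1.2 Our Setting

We keep the personalized logit model of KLL. The overload consists of an unknown function of the count plus unknown nonnegative pair costs. We assume that preference and overload are bounded by a constant. We impose no sparsity, rank, margin, or covariate diversity condition.

Theorems 1 and 2 determine the required experiment length up to logarithmic factors, for large $m$ and small $\varepsilon$. Personalization costs $m^2(n+1)/\varepsilon^2$ customers. Overload adds $m^2/\varepsilon^4$ when $\varepsilon\ge m^{-1/2}$, and $m^3/\varepsilon^2$ otherwise. At fixed accuracy, the unknown overload therefore costs only logarithmic factors.

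This conclusion relies on both adaptivity and the pairwise structure. Proposition 6 shows that order $m^3/\varepsilon^2$ customers are necessary if the experimental pages are scheduled in advance, as they are in KLL, or if three-way costs are allowed.

### 1.3 Related Literature

Pairwise models of page layout are used in industry (Hill et al. 2017). Our model is a generalized linear bandit with dimension $d\asymp m(m+n)$ and $2^m$ actions. For long horizons and under a diversity condition, Li et al. (2017) bound the regret with $K$ actions by $\tilde O(\sqrt{dT\log K})$; see also Bae and Lee (2026). This rate corresponds to $m^2(m+n)/\varepsilon^2$ customers. For fixed $n$ and $\varepsilon$, we improve on it by a factor of $m$, up to logarithms.

Lattimore and Hao (2021) and Huang et al. (2021) obtain gains from adaptivity for quadratic rewards on the Euclidean ball, where it suffices to find one leading direction. Our pages are discrete, and our interaction matrix can have full rank. Van Doornmalen et al. (2026) study uniform estimation of low-degree and sparse polynomials on the hypercube from noisy evaluations. Plevrakis et al. (2024) approximate Max-Cut to any fixed accuracy with $\tilde O(m)$ exact cut queries, and Jambulapati et al. (2023) approximately recover Laplacians from exact matrix-vector products. Our seller sees only clicks.

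We build on several known ideas. Learning cuts by repeatedly correcting a violated test goes back to Frieze and Kannan (1999), Hardt and Rothblum (2010), and Gupta et al. (2012). Our test uses a noisy power method (Hardt and Price 2014, Huang et al. 2021) and a diagonal certificate of the kind that is dual to the relaxation of Alon and Naor (2006). The new step is to obtain that certificate from polylogarithmically many noisy products with bounded vectors.

Our main lower bound combines planting below a spectral threshold (cf. Bandeira et al. 2020), truncated likelihoods for adaptive queries (cf. Simchowitz et al. 2018), and blocks of size about $\varepsilon^{-2}$ (cf. Andoni et al. 2016).

## 2 Problem Formulation

Customers arrive with i.i.d. covariates $X_t$, drawn from an unknown distribution on a known compact set $\mathscr X\subset\mathbb R^n$. We allow $n=0$ and write $\bar x=(1,x)$. The seller observes $X_t$ and shows a page $a_t\in\{0,1\}^m$, where $m\ge4$. She then observes a click indicator $F_t$ with conditional mean $P(a_t;X_t)$. With $\sigma(w)=1/(1+e^{-w})$ and $|a|=\sum_i a_i$, the model is

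$$P(a;x)=\sigma\big(u(a;x)\big),\qquad u(a;x)=U(a;x)-L(a),$$

$$U(a;x)=\alpha\cdot\bar x+a\cdot\Theta\bar x,\qquad L(a)=g(|a|)+\sum_{i<j}\beta_{ij}a_ia_j .$$

The quantities $\alpha$, $\Theta$, $g$, and $\beta_{ij}$ are all unknown. The click model of KLL is the case in which every $\beta_{ij}$ is zero and $g$ is known up to scale.

**Assumption 1.** (BOUNDED OVERLOAD) *We have $g\ge0$ and $\beta_{ij}\ge0$. For a known constant $\bar u\ge1$, we have $|U(a;x)|\le\bar u$ and $L(a)\le\bar u$ for all pages $a$ and all $x\in\mathscr X$.*

Throughout, $c$ and $C$ denote positive constants that depend at most on $\bar u$.

An *experiment of length $N$* chooses pages for $N$ customers, possibly adaptively and at random. It then commits to a possibly randomized display rule $\hat a(\cdot)$. Its *loss* is

$$\mathbb E\big[\max_aP(a;X)-P(\hat a(X);X)\big],$$

where $X$ is a new customer. Let $N^*(m,n,\varepsilon)$ be the least $N$ such that, for every $\mathscr X$, some experiment of length $N$ has loss at most $\varepsilon$ on all instances satisfying Assumption 1. The $T$-period *regret* of a policy is $\mathbb E\sum_{t\le T}[\max_aP(a;X_t)-P(a_t;X_t)]$.

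We first separate the part of $u$ that is easy to learn. Identify a page with $s=2a-\mathbf 1\in\{\pm1\}^m$, and define the following objects.

- $\mu$ is the distribution that draws $k$ uniformly from $\{0,\dots,m\}$ and then draws a uniform page with $|a|=k$.
- $\mathcal V$ is the linear space of functions $c_{|a|}+(w+|a|w')\cdot s$, where $c_0,\dots,c_m\in\mathbb R$ and $w,w'\in\mathbb R^m$.
- $\mathcal H$ is the space of symmetric $m\times m$ matrices with zero diagonal and zero row sums.
- $H_{ij}$ is the orthogonal projection of $\bar u(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)/8$ onto $\mathcal H$, and $\mathcal E=\{0\}\cup\{H_{ij}:i<j\}$.

**Proposition 1.** (DECOMPOSITION) *We can write $u(a;x)=f_x(s)-s^\top Bs$, where $B\in\operatorname{conv}\mathcal E$ and $f_x$ is the $L^2(\mu)$-projection of $u(\cdot;x)$ onto $\mathcal V$. The absolute entries of each matrix in $\mathcal E$ sum to at most $2\bar u$. Every $f\in\mathcal V$ satisfies $\max|f|\le C\sqrt m\,\|f\|_{L^2(\mu)}$.*

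The difficult task is to estimate $B$ in the seminorm $\|R\|_\square=\max_{s\in\{\pm1\}^m}|s^\top Rs|$. All proofs are in the appendices.

## 3 Designing Adaptive Explore-Then-Commit Policies

Fix $\varepsilon\in(0,1/2]$ and a sufficiently large constant $C_0$. Set

$$\Gamma=\frac{m^2}{\varepsilon^2}\big(n+1+\min\{m,\varepsilon^{-2}\}\big),\qquad \Lambda=\Big\lceil C_0\log\frac{m(n+1)}{\varepsilon}\Big\rceil,\qquad N_0=\lceil\Gamma\Lambda^{60}\rceil,\qquad N=2N_0,$$

$$b=\lceil\Gamma\varepsilon^2\Lambda^{38}\rceil,\qquad K=\lceil\Lambda^{14}\varepsilon^{-2}\rceil,\qquad \eta=\varepsilon\Lambda^{-6},\qquad\gamma=\frac1{16\Lambda^2}.$$

We have not optimized the powers of $\Lambda$. We choose $C_0$ last, so that $\Lambda$ exceeds any required constant and $e^{-\Lambda}\le N^{-4}$. An event holds *with high probability* if it fails with probability at most $CN^2e^{-\Lambda}$. The operator $\mathbb E_{t-1}$ conditions on everything that precedes the customer and the page lottery of period $t$.

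The first step removes the logit link by means of a running prediction.

**Proposition 2.** (PREDICTION ERROR) *The seller can form predictors $\tilde u_t$ from the first $t-1$ periods, with $|\tilde u_t|\le3\bar u$, that have the following property under any policy. With high probability, the errors $E_t=\mathbb E_{t-1}[(\tilde u_t-u)^2(a_t;X_t)]$ satisfy*

$$\sum_{t\le N}E_t\le C\Lambda^{31}\Gamma\varepsilon^2/m .$$

With $\tilde u_t$ evaluated at $(a_t;X_t)$, define

$$Z_t=\tilde u_t+\frac{F_t-\sigma(\tilde u_t)}{\sigma'(\tilde u_t)} .$$

This is a bounded observation of $u(a_t;X_t)$. By Taylor's theorem, its bias is at most a constant times the squared prediction error.

The second step measures $Bv$ for a chosen $v\in[-1,1]^m$. Pair the features by a uniformly random matching with $h=\lfloor m/2\rfloor$ pairs, and draw a uniform sign $\omega$. For each pair $p=\{i<j\}$, let $d_p=\mathbf e_i-\mathbf e_j$ and $\rho_p=d_p\cdot v/4$. Draw independent signs $\zeta_p$ with means $\omega\rho_p$, and set $s_i=\zeta_p$ and $s_j=-\zeta_p$. Any unmatched feature is hidden.

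We call this page lottery the *$v$-design*. It always shows $h$ features, so $g$ contributes only a constant. Its *score* is

$$\psi=-\frac{2\omega}{\chi}\sum_p\frac{\zeta_p-\omega\rho_p}{1-\rho_p^2}\,d_p,\qquad \chi=\frac{4h(h-1)}{m(m-3)}\ge\frac45 .$$

A *probe at $v$* uses the $v$-design for $b$ periods and returns the average of $Z_t\psi_t$. Its *error* is this average minus $Bv$.

**Proposition 3.** (PROBE ERROR) *Suppose that $m\ge\varepsilon^{-2}$. Attach to each probe made in the first $N$ periods at most $m\Lambda$ test vectors, which may depend on the instance and on the history before the probe. With high probability:*

1. *every probe has error $\xi$ with $\|\xi\|_1\le\eta/2$;*
2. *all but at most $1/\varepsilon$ probes are* clean*, meaning that $|w\cdot\xi|\le\eta\|w\|_2/(2m)$ for each of their test vectors $w$.*

The third step audits a candidate $\hat B\in\operatorname{conv}\mathcal E$. Let $R=B-\hat B$, and let $\widehat{Rv}$ be the result of a new probe at $v$, minus $\hat Bv$.

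Repeated multiplication by $R$ amplifies hidden errors. However, the iterates can concentrate on a few coordinates, and rescaling them into $[-1,1]^m$ then buries the other coordinates in noise. The audit therefore masks the coordinates that grow and raises their weights in a diagonal matrix $D$. We show that each sweep either exposes an error or tightens the certificate $-D\preceq R\preceq D$. Below, $I_J$ is the coordinate projection onto $J$.

**Algorithm 1** (Audit of $\hat B$)

1. At any point, if a probe gives $\|\widehat{Rv}\|_1>\eta$, stop and return the *witness* $(y,v)$, where $y=\operatorname{sign}(\widehat{Rv})$.
2. Set $D=4\bar uI$, and repeat the following *sweep* $\Lambda/\gamma$ times.
   - For each level $k=1,\dots,\Lambda$:
     - Run $\Lambda$ trials, each with new independent vectors $z_1,\dots,z_k\sim\mathcal N(0,\Lambda^{-4}I)$. A trial computes $w_1=z_1$ and $w_j=2D^{-1}\widehat{Rv_j}+z_j$ for $2\le j\le k$. Here $v_j$ is $\Pi_{j-1}w_{j-1}$ clipped to $[-1,1]^m$.
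     - Set $J_k=\{i:|w_{k,i}|>1/\Lambda\text{ in some trial}\}$ and $\Pi_k=I-I_{J_k}$.
   - With $J=\bigcup_kJ_k$, replace $D$ by $(1-\gamma)(I+I_J)D+\gamma(\varepsilon/m)I$.
3. Return *pass*.

**Proposition 4.** (AUDIT) *The test vectors can be chosen so that, with high probability, every audit in the first $N$ periods that passes and uses only clean probes has $\|B-\hat B\|_\square\le3\varepsilon$.*

An audit uses at most $16\Lambda^6$ probes. Because the pair costs are nonnegative and the overload is bounded, $B$ is an average of the matrices in $\mathcal E$. Multiplicative reweighting can therefore encounter only $O(\eta^{-2}\log m)$ witnesses.

**Algorithm 2** (PAR policy: Probe, Audit, and Reweight)

1. *(Learning preferences)* Draw pages from $\mu$ for $N_0$ periods. Let $\hat f_x$ be the $L^2(\mu)$-projection of $N_0^{-1}\sum_{t\le N_0}\tilde u_t(\cdot;x)$ onto $\mathcal V$.
2. *(Learning overload)* Use the next $N_0$ periods as follows, showing arbitrary pages in any that are left over.
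   - If $m\ge\varepsilon^{-2}$, start with uniform weights on $\mathcal E$. For $k=1,\dots,K$, audit the weighted average $\hat B_k$. After a witness $(y,v)$, multiply the weight of each $H\in\mathcal E$ by $\exp(\eta\,y^\top Hv/(8\bar u^2))$ and renormalize. Let $\hat B$ be an iterate that is within $6\varepsilon$, in $\|\cdot\|_\square$, of more than half of the iterates. If there is none, set $\hat B=0$.
   - If $m<\varepsilon^{-2}$, use the $v_t$-design in each period, with a new uniform $v_t\in\{\pm1\}^m$. Let $\hat B$ be the average of $Z_t\psi_tv_t^\top$.
3. *(Earning)* Show each later customer a page that maximizes $\hat u(a;x)=\hat f_x(s)-s^\top\hat Bs$.

**Theorem 1.** (SUFFICIENT TRAFFIC) *Under Assumption 1, the PAR policy experiments on $N=2\lceil\Gamma\Lambda^{60}\rceil$ customers. With probability at least $1-\varepsilon$, its estimate satisfies*

$$\mathbb E_X\max_a|\hat u(a;X)-u(a;X)|\le10\varepsilon .$$

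*Its loss is at most $6\varepsilon$. Consequently, $N^*(m,n,\varepsilon)\le C\Gamma\Lambda^{60}$.*

## 4 Lower Bounds

We next show that the factor $\varepsilon^{-4}$ is unavoidable, even for a seller who wants only a good page. The key is a planted pattern that adaptive experiments cannot amplify. Let $\lambda=1/20$. For $y_*,y_*'\in\{\pm1\}^\ell$, define

$$A=W+\frac{\lambda}{\sqrt\ell}\,y_*y_*'^\top,\qquad \rho(y,y')=\frac{(y\cdot y_*)(y'\cdot y_*')}{\ell^2},$$

where $W$ has i.i.d. standard normal entries and is independent of $(y_*,y_*')$.

**Proposition 5.** (HIDDEN PAGE) *Let $28\le k\le\ell/240$. Let $y_*$ and $y_*'$ be independent, and suppose that any $2k$ coordinates of either vector are independent and uniform. In each of $N$ periods, a learner adaptively chooses $y_t,y_t'\in\{\pm1\}^\ell$ and $c_t\in\mathbb R$, and observes a click with probability $\sigma(c_t+\delta y_t^\top Ay_t')$. If $N\delta^2\le k/(20\ell)$, then any pair of sign vectors it outputs has $\rho>1/2$ with probability at most $1/5$.*

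We use overload costs to confine good pages to an error-correcting code of small rate. On that code, the planted pattern outweighs $W$. The sign constraint limits the construction to blocks of roughly $\varepsilon^{-2}$ features, and we fill the page with independent blocks.

**Theorem 2.** (NECESSARY TRAFFIC) *There are absolute constants $c,m_0,\varepsilon_0>0$ such that, for all $m\ge m_0$, $n\ge0$, and $\varepsilon\le\varepsilon_0$,*

$$N^*(m,n,\varepsilon)\ge c\,\frac{m^2}{\varepsilon^2}\Big(n+1+\min\Big\{m,\frac{1}{\varepsilon^2\log(1/\varepsilon)}\Big\}\Big).$$

*This holds even if the seller knows that $g=0$. The term $cm^2(n+1)/\varepsilon^2$ is necessary even if she knows that $L=0$.*

The next result adapts the rank-one arguments of Lattimore and Hao (2021) and Huang et al. (2021).

**Proposition 6.** (FIXED DESIGNS AND THREE-WAY OVERLOAD) *Let $n=0$, $m\ge m_0$, and $\varepsilon\le\varepsilon_0$. A worst-case loss of at most $\varepsilon$ requires $N\ge cm^3/\varepsilon^2$ in each of the following cases:*

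1. *the experimental pages are chosen without regard to the clicks;*
2. *$L$ may also contain terms $\beta_{ijk}a_ia_ja_k$ with $\beta_{ijk}\ge0$, still subject to $L\le\bar u$.*

Finally, the two theorems locate, up to logarithms, the horizon at which average regret can begin to vanish.

**Corollary 1.** (REGRET) *Under Assumption 1, for every $T\ge2$, a suitably tuned PAR policy has regret at most*

$$C\big[(m^2(n+1))^{1/3}T^{2/3}+m^{2/5}T^{4/5}\big]\log^{60}T .$$

*If $m\ge m_0$ and $T\le cm^2(n+1)$, then there is a set $\mathscr X$ on which every policy has worst-case regret at least $cT$.*

## 5 Concluding Remark

A seller does not need to know the form of a bounded pairwise overload in advance. At fixed accuracy, she can learn it with essentially the traffic that she already needs to learn preferences, provided that her experiment responds to the data. Higher accuracy is more expensive: the cost of overload grows as $\varepsilon^{-4}$ until $\varepsilon$ reaches about $m^{-1/2}$.

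Our characterization concerns experiment length. We have not determined the minimax cumulative regret. For $n=0$ and $m^2\ll T\le m^4$, our bounds place it between $m^{1/2}T^{3/4}$ and $m^{2/5}T^{4/5}$, up to logarithms. The logarithmic factors in our policy would also have to be reduced substantially before it could be used in practice.

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4):787–803.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. (2016). On sketching quadratic forms. In *ITCS*.

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, 36(1):99–102.

Bae, S. and Lee, D. (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.

Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*.

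Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220.

Gupta, A., Roth, A., and Ullman, J. (2012). Iterative constructions and private data release. In *TCC*.

Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. In *NeurIPS*.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*.

Hill, D. N., Nassif, H., Liu, Y., Iyer, A., and Vishwanathan, S. V. N. (2017). An efficient bandit algorithm for realtime multivariate optimization. In *KDD*.

Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R., and Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., and Tian, K. (2023). Structured semidefinite programming for recovering structured preconditioners. In *NeurIPS*.

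Keskin, N. B., Li, C., and Li, M. (n.d.). Information provision with information overload. Manuscript.

Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. arXiv:2106.01660.

Li, L., Lu, Y., and Zhou, D. (2017). Provably optimal algorithms for generalized linear contextual bandits. In *ICML*.

Plevrakis, O., Ragavan, S., and Weinberg, S. M. (2024). On the cut-query complexity of approximating max-cut. arXiv:2211.04506.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*.

van Doornmalen, J., Molina, M., Verdugo, V., and Verschae, J. (2026). Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.

## Appendix A: Proofs for Sections 2 and 3

### Proof of Proposition 1

Among symmetric matrices with zero diagonal, the orthogonal complement of $\mathcal H$ consists of those with off-diagonal entries $r_i+r_j$. Their quadratic forms are $2(r\cdot s)(2|a|-m)-2\sum_ir_i$, which lie in $\mathcal V$. Hence $\bar u\,a_ia_j-s^\top H_{ij}s\in\mathcal V$. The decomposition follows with $B=\sum_{i<j}(\beta_{ij}/\bar u)H_{ij}$ and $f_x\in\mathcal V$. Since $\sum_{i<j}\beta_{ij}\le L(\mathbf 1)\le\bar u$, we have $B\in\operatorname{conv}\mathcal E$.

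A matrix with row sums $d_i$ has complementary part given by

$$r_i=\frac1{m-2}\Big(d_i-\frac{\sum_jd_j}{2m-2}\Big).$$

The absolute entries of this part sum to at most $2(m-1)\|r\|_1\le5\|d\|_1$. For the matrix defining $H_{ij}$, both $\|d\|_1$ and the sum of absolute entries equal $\bar u/4$. This gives the bound $2\bar u$.

Under the uniform distribution on a level $|a|=k$, the moment $\mathbb E[s_is_j]$ is the same for all $i\ne j$. The moment $\mathbb E[s_is_js_l]$ depends only on whether $l\in\{i,j\}$. Since $B$ has zero row sums, $s^\top Bs$ is orthogonal to all affine functions on each level. It is therefore orthogonal to $\mathcal V$.

Finally, let $f\in\mathcal V$. We may take $w,w'\perp\mathbf 1$, and we write $w_k=w+kw'$. Then

$$\|f\|^2_{L^2(\mu)}=\frac1{m+1}\sum_{k=0}^m\Big(c_k^2+\frac{4k(m-k)}{m(m-1)}\|w_k\|_2^2\Big).$$

Thus $|c_k|\le\sqrt{m+1}\,\|f\|_{L^2(\mu)}$. Each of the intervals $[m/8,m/3]$ and $[2m/3,7m/8]$ contains at least $cm$ integers, so each contains a $k$ with $\|w_k\|_2\le C\|f\|_{L^2(\mu)}$. Since $w_k$ is affine in $k$, such a bound holds for all $k$. The inequality $|w_k\cdot s|\le\sqrt m\|w_k\|_2$ completes the proof. ∎

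### Proof of Proposition 2

Let $\mathcal L(w,F)=\log(1+e^w)-Fw$, so that $|\partial_w\mathcal L|\le1$ and $0\le\partial_w^2\mathcal L\le1/4$. We construct a finite class $\mathcal F$ of functions bounded by $3\bar u$ such that, for every data sequence,

$$\log|\mathcal F|+\min_{f\in\mathcal F}\sum_{t\le N}\big[\mathcal L(f(a_t;X_t),F_t)-\mathcal L(u(a_t;X_t),F_t)\big]\le C\Lambda^{31}\Gamma\varepsilon^2/m. \tag{1}$$

If $m<\varepsilon^{-2}$, take a $1/N$-net in the supremum norm of all admissible $u$. These functions form a bounded subset of a space of dimension at most $Cm(n+1+m)=C\Gamma\varepsilon^2/m$. The volume bound for nets gives (1).

If $m\ge\varepsilon^{-2}$, we use Maurey's sampling argument. Take a $1/N$-net of the admissible functions $U-g$, which lie in a space of dimension at most $Cm(n+1)$. Let $k=\lceil\sqrt N\rceil$. Let $\mathcal F$ consist of all net elements minus an average of $k$ functions from $\{0\}\cup\{\bar ua_ia_j\}$.

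Sample these $k$ functions independently, choosing $\bar ua_ia_j$ with probability $\beta_{ij}/\bar u$ and $0$ otherwise. At each page, their average has mean $\sum\beta_{ij}a_ia_j$ and variance at most $\bar u^2/k$. The minimum in (1) is therefore at most $1+N\bar u^2/(8k)$. Hence the left side of (1) is at most $C\Lambda(m(n+1)+\sqrt N)$. In this case both $m(n+1)$ and $\sqrt\Gamma$ are at most $\Gamma\varepsilon^2/m$, and $\sqrt N\le2\sqrt\Gamma\Lambda^{30}$. This proves (1).

Define $\sigma(\tilde u_t)$ to be the posterior mean of $\sigma(f)$ under the uniform prior on $\mathcal F$. Let $r_t$ be the ratio of the predicted to the true probability of the observed $F_t$. The predicted probabilities multiply to the mixture likelihood, so $-\sum_t\log r_t$ is at most the left side of (1).

The product $\prod_t\big(\sqrt{r_t}/\mathbb E_{t-1}\sqrt{r_t}\big)$ has mean one. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

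$$\sum_t\big(1-\mathbb E_{t-1}\sqrt{r_t}\big)\le-\sum_t\log\mathbb E_{t-1}\sqrt{r_t}\le\Lambda-\tfrac12\sum_t\log r_t .$$

Each term on the left is an expected squared Hellinger distance between clicks with bounded log-odds. It is therefore at least $cE_t$. ∎

### Proof of Proposition 3

We first show that, for every $x$, the $v$-design satisfies

$$\mathbb E[u(a;x)\psi]=Bv. \tag{2}$$

Fix the matching. Since $|a|$ is constant, $u$ is an affine function of $\zeta$ minus $\sum_{p\ne q}(d_p^\top Bd_q)\zeta_p\zeta_q$. Let $l_p$ be the coefficient of $\zeta_p$ in the affine part. Then

$$\mathbb E\Big[u\,\frac{\zeta_p-\omega\rho_p}{1-\rho_p^2}\,\Big|\,\omega\Big]=l_p-2\omega\sum_{q\ne p}(d_p^\top Bd_q)\rho_q .$$

Multiplying by $-2\omega d_p/\chi$, summing over $p$, and averaging over $\omega$ gives $\chi^{-1}Mv$, where $M=\sum_{p\ne q}d_pd_p^\top Bd_qd_q^\top$.

The entry $M_{ij}$ vanishes unless $i$ and $j$ lie in two different pairs. For $i\ne j$, this event has probability $4h(h-1)/(m(m-1))$. On this event, with partners $i'$ and $j'$,

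$$M_{ij}=B_{ij}-B_{i'j}-B_{ij'}+B_{i'j'} .$$

The partners form a uniform ordered pair of distinct indices outside $\{i,j\}$. As $B$ has zero row sums, the conditional mean of $M_{ij}$ is

$$B_{ij}\Big(1+\frac2{m-2}+\frac2{(m-2)(m-3)}\Big)=\frac{m-1}{m-3}B_{ij}.$$

Hence $\mathbb EM=\chi B$, which proves (2).

For a unit vector $w$, we have $\sum_p(d_p\cdot w)^2\le2$. By Hoeffding's inequality and the Cauchy–Schwarz inequality,

$$\mathbb P(|w\cdot\psi|>z)\le2e^{-cz^2},\qquad|w\cdot\psi|\le C\sqrt m. \tag{3}$$

Given the past, the customer, and the outcome of the lottery, the bias of $Z_t$ is at most $C(\tilde u_t-u)^2$. Splitting at $|w\cdot\psi|=C\sqrt\Lambda$ and using (2) gives

$$\|\mathbb E_{t-1}[Z_t\psi_t]-Bv\|_2\le C\sqrt\Lambda\,E_t+e^{-\Lambda}.$$

Write a probe's error as $\xi^0+\xi^1$, where $\xi^0$ averages these conditional biases and $\xi^1$ averages martingale differences. By Proposition 2, with high probability,

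$$\sum_{\text{probes}}\|\xi^0\|_2\le\frac{C\Lambda^{31.5}\Gamma\varepsilon^2}{mb}\le\frac{\Lambda^{-6}}{4m}=\frac1\varepsilon\cdot\frac{\eta}{4m}.$$

Thus at most $1/\varepsilon$ probes have $\|\xi^0\|_2>\eta/(4m)$. Moreover, every probe has $\|\xi^0\|_1\le\Lambda^{-6}/(4\sqrt m)\le\eta/4$, because $m\ge\varepsilon^{-2}$.

Since $Z_t$ is bounded, (3) shows that the martingale differences are conditionally sub-Gaussian in every direction fixed before the probe. For each such $w$, with probability at least $1-e^{-\Lambda}$,

$$|w\cdot\xi^1|\le C\sqrt{\Lambda/b}\,\|w\|_2\le\frac{\eta\|w\|_2}{4m}.$$

A union bound over all test vectors and coordinate vectors proves both claims. ∎

### Proof of Proposition 4

We show that every completed sweep with clean probes preserves the conditions

$$-D\preceq R\preceq D,\qquad D\succeq(\varepsilon/m)I,\qquad\operatorname{tr}D\le4\bar um. \tag{4}$$

They hold initially by Proposition 1. Within a sweep, set $M=2D^{-1}R$ and define

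$$\Phi_{l,j}=(M\Pi_{l-1})\cdots(M\Pi_j),\qquad\Phi_{l,l}=I,\qquad\tau_{l,i}^2=\Lambda^{-4}\sum_{j\le l}\|\Phi_{l,j}^\top\mathbf e_i\|_2^2 .$$

For $l\le k$, these quantities are determined before level $k$ begins. Attach the test vectors $D^{-1}\Phi_{l,j}^\top\mathbf e_i$, for $j\le l\le k$ and $i\le m$, to the probe in step $j$ of each level-$k$ trial.

Draw all Gaussian vectors for a level when that level begins. In each trial, the $i$th coordinate of $G_l=\sum_{j\le l}\Phi_{l,j}z_j$ is conditionally $\mathcal N(0,\tau_{l,i}^2)$. With high probability, the following statements hold throughout the experiment:

- $|G_{l,i}|\le2\sqrt\Lambda\,\tau_{l,i}$ and $|z_{j,i}|\le2\Lambda^{-3/2}$ in every trial;
- at each level $k$ and for each $i$, some trial has $|G_{k,i}|\ge\tau_{k,i}/3$.

The second statement uses $\mathbb P(|\mathcal N(0,1)|<1/3)<1/e$. We work on this event.

*Step 1: Unmasked coordinates have small variance.* We claim that $\tau_{k,i}\le6/\Lambda$ for all $i\notin J_k$. Suppose that this holds at all levels below $k$, and consider a level-$k$ trial.

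If no clipping has occurred in computing $w_l$, then $w_l=G_l+\sum_{j=2}^l2\Phi_{l,j}D^{-1}\xi_j$, where the $\xi_j$ are probe errors. Cleanliness and (4) give

$$|w_{l,i}-G_{l,i}|\le\Lambda^{-6}\sum_{j\le l}\|\Phi_{l,j}^\top\mathbf e_i\|_2\le\Lambda^{-7/2}\tau_{l,i}\le\tau_{l,i}/6 .$$

For $l<k$ and $i\notin J_l$, it follows that $|w_{l,i}|\le(2\sqrt\Lambda+1)\cdot6/\Lambda\le1$. By induction on $l$, no clipping occurs in the trial. For each $i$, some trial therefore has $|w_{k,i}|\ge\tau_{k,i}/6$. The definition of $J_k$ now gives the claim.

*Step 2: The masked product contracts.* Let $S=D^{-1/2}RD^{-1/2}$, so that $\|S\|\le1$. We have

$$\Pi_\Lambda\Phi_{\Lambda,1}=2^{\Lambda-1}D^{-1/2}(\Pi_\Lambda S\Pi_{\Lambda-1}\cdots S\Pi_1)D^{1/2}.$$

By Step 1, every row of the left side has norm at most $6\Lambda$. Hence $Q=(\Pi_\Lambda S)\cdots(\Pi_1S)$ satisfies

$$\|Q\|\le2^{1-\Lambda}\sqrt{4\bar um^2/\varepsilon}\cdot6\Lambda\sqrt m\le1/2 .$$

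*Step 3: The certificate tightens.* For a unit vector $y$, put $p=1-y^\top Sy\ge0$ and $q=\|I_Jy\|_2^2\le1$. Since $(I-S)^2\preceq2(I-S)$,

$$\|y-\Pi_kSy\|_2^2=\|I_{J_k}y\|_2^2+\|\Pi_k(y-Sy)\|_2^2\le q+2p .$$

The factors of $Q$ are contractions, so telescoping gives

$$1/2\le\|y-Qy\|_2\le\Lambda\sqrt{q+2p}.$$

Thus $p+q\ge2\gamma$, and $y^\top Sy\le1+q-2\gamma\le(1-\gamma)(1+q)$. The same argument applies to $-S$. We conclude that $\pm R\preceq(1-\gamma)(I+I_J)D$.

*Step 4: The masked coordinates have small total weight.* The bound on $z_1$ shows that $J_1$ is empty. If $i\in J_k$, then the last probe of some level-$k$ trial has $2|(\widehat{Rv})_i|/D_{ii}\ge1/(2\Lambda)$. A sweep has at most $\Lambda^2$ such last probes, and none produced a witness. Therefore

$$\sum_{i\in J}D_{ii}\le4\Lambda^3\eta\le\gamma\varepsilon .$$

By Steps 3 and 4, the updated matrix $D'$ satisfies (4) and $\operatorname{tr}D'\le(1-\gamma)\operatorname{tr}D+2\gamma\varepsilon$. After $\Lambda/\gamma$ sweeps, $\operatorname{tr}D\le2\varepsilon+4\bar ume^{-\Lambda}\le3\varepsilon$. For every sign vector $s$, we then have $|s^\top Rs|\le s^\top Ds\le3\varepsilon$. ∎

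### Proof of Theorem 1

In the first stage, $E_t=\mathbb E_X\|\tilde u_t(\cdot;X)-u(\cdot;X)\|_{L^2(\mu)}^2$. Propositions 1 and 2 and Jensen's inequality give, with high probability,

$$\mathbb E_X\max|\hat f_X-f_X|\le C\Big(\frac m{N_0}\sum_{t\le N_0}E_t\Big)^{1/2}\le\varepsilon .$$

It remains to show that $\|\hat B-B\|_\square\le9\varepsilon$ with high probability.

*Case 1: $m\ge\varepsilon^{-2}$.* The audits use at most $16\Lambda^6Kb\le64\Gamma\Lambda^{58}\le N_0$ periods. By Proposition 3, every witness satisfies $y^\top(B-\hat B_k)v\ge\eta/2$.

Let $\pi$ be a distribution on $\mathcal E$ with mean $B$. Its Kullback–Leibler divergence from the initial weights is at most $2\log m$. Put $\theta=\eta/(8\bar u^2)$. Since $|y^\top Hv|\le2\bar u$ on $\mathcal E$, Hoeffding's lemma shows that each update lowers this divergence by at least

$$\theta\,y^\top(B-\hat B_k)v-2\theta^2\bar u^2\ge\frac{\eta^2}{32\bar u^2}.$$

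Hence at most $64\bar u^2\eta^{-2}\log m<K/4$ audits return witnesses. At most $1/\varepsilon<K/4$ audits contain a probe that is not clean. By Proposition 4, more than half of the iterates are within $3\varepsilon$ of $B$.

Each of these iterates is eligible to be $\hat B$. Any eligible iterate is within $6\varepsilon$ of one of them, and is therefore within $9\varepsilon$ of $B$.

*Case 2: $m<\varepsilon^{-2}$.* Regard $v_t$ as part of the lottery of period $t$, and fix a sign vector $s$. Then $s^\top\hat Bs$ is the average of $Z_t(s\cdot\psi_t)(s\cdot v_t)$. Relations (2) and (3) hold in this case too. They show that each term is bounded by $Cm^2$ and has conditional second moment at most $Cm^2$.

Since $\mathbb E[v_tv_t^\top]=I$, splitting at $|(s\cdot\psi_t)(s\cdot v_t)|=Cm\Lambda$ shows that the conditional mean of each term is within $Cm\Lambda E_t+e^{-\Lambda}$ of $s^\top Bs$. Bernstein's inequality for martingales and a union bound over $s$ give, with high probability,

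$$\|\hat B-B\|_\square\le C\Big(m\sqrt{\frac{m+\Lambda}{N_0}}+\frac{m^2(m+\Lambda)}{N_0}+\frac{m\Lambda}{N_0}\sum_tE_t+e^{-\Lambda}\Big)\le\varepsilon .$$

The last step uses Proposition 2 and $N_0\ge m^3\varepsilon^{-2}\Lambda^{60}$.

In both cases, the total failure probability is at most $CN^{-2}\le\varepsilon$. Since $\sigma'\le1/4$, the loss is at most $\frac14\cdot2\cdot10\varepsilon+\varepsilon=6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ gives the bound on $N^*$. ∎

## Appendix B: Proofs for Section 4

All instances below obey the bounds of Assumption 1 with $\bar u=1$. We use three elementary facts. First, $\sigma'\ge1/10$ on $[-2,2]$. Second, the divergence between clicks with log-odds $w$ and $w'$ is at most $(w-w')^2/8$. Third, for any event $E$,

$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2. \tag{5}$$

### Proof of Proposition 5

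*Step 1: Reduction to Gaussian measurements.* The logistic distribution is a normal scale mixture (Andrews and Mallows 1974). Specifically, let $V=\sum_{j\ge1}2Y_j/j^2$ with i.i.d. unit exponentials $Y_j$, and let $z$ be an independent standard normal. Then $\sqrt Vz$ has the logistic characteristic function $\prod_j(1+t^2/j^2)^{-1}=\pi t/\sinh(\pi t)$. Since $V\ge(Y_1+Y_2)/2$, we have $\mathbb E[1/V]\le2$.

We may therefore reveal independent copies $V_1,\dots,V_N$ in advance and replace the $t$th click by $\delta y_t^\top Ay_t'+\sqrt{V_t}z_t$, from which the click can be recovered. By Markov's inequality, with probability at least $9/10$,

$$\sum_{t\le N}\delta^2\ell^2/V_t\le k\ell .$$

Fix such values of the $V_t$, and fix the learner's internal randomness.

The learner now makes exact linear measurements $(\delta y_ty_t'^\top,\sqrt{V_t}\mathbf e_t)$ of the vector $G=(A,z_1,\dots,z_N)$. Given the planted pair, $G$ is Gaussian with identity covariance. Append the measurement $(\hat y\hat y'^\top,0)$, where $(\hat y,\hat y')$ is the output.

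Apply Gram–Schmidt to obtain orthonormal vectors $q_1,\dots,q_{N+1}$. Let $Q_t$ be the matrix part of $q_t$, and let $O_t=\langle q_t,G\rangle$. Each $q_t$ is a function of $O_1,\dots,O_{t-1}$. Given these observations and the planted pair,

$$O_t\sim\mathcal N\big(\lambda\,y_*^\top Q_ty_*'/\sqrt\ell,\;1\big).$$

The noise coordinate $\mathbf e_t$ is orthogonal to all earlier measurements, so $\|Q_t\|_F^2\le\delta^2\ell^2/V_t$ for $t\le N$. Consequently, $\Sigma=\sum_{t\le N+1}\operatorname{vec}(Q_t)\operatorname{vec}(Q_t)^\top$ satisfies $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le2k\ell$. Define

$$\mathcal I_t=\frac1\ell\sum_{j\le t}(y_*^\top Q_jy_*')^2 .$$

The span of the $q_t$ contains the unit vector $(\hat y\hat y'^\top/\ell,0)$. Hence $\rho>1/2$ implies $\mathcal I_{N+1}\ge\rho^2\ell\ge60k$.

*Step 2: A tail bound without the signal.* Under $\mathbb Q$, let the $O_t$ be i.i.d. standard normal and independent of the planted pair. Condition on them, which fixes $\Sigma$. Then

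$$\mathcal I_{N+1}=(y_*\otimes y_*')^\top\Sigma(y_*\otimes y_*')/\ell .$$

Its $k$th power has degree at most $2k$ in each planted vector. To compute its $k$th moment, we may therefore take both vectors to be uniform on $\{\pm1\}^\ell$.

For a uniform sign vector $y$, a standard normal vector $z$, and $0\preceq M\preceq I/4$,

$$\mathbb Ee^{y^\top My}=\mathbb Ee^{\sqrt2z^\top M^{1/2}y}\le\mathbb Ee^{z^\top Mz}\le e^{2\operatorname{tr}M}.$$

Apply this first to $y_*$, with $M=(I\otimes y_*')^\top\Sigma(I\otimes y_*')/(8\ell)\preceq I/8$. The resulting exponent is $y_*'^\top M'y_*'$, where

$$M'=\frac1{4\ell}\sum_i(\mathbf e_i\otimes I)^\top\Sigma(\mathbf e_i\otimes I)\preceq I/4 .$$

A second application gives $\mathbb Ee^{\mathcal I_{N+1}/8}\le e^{\operatorname{tr}\Sigma/(2\ell)}\le e^k$ for uniform vectors. Thus $\mathbb E_{\mathbb Q}\,\mathcal I_{N+1}^k\le(8ek)^k$, and

$$\mathbb Q(\mathcal I_{N+1}\ge60k)\le(8e/60)^k\le e^{-k}.$$

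*Step 3: A stopped change of measure.* The value $\mathcal I_t$ is determined by the planted pair and $O_1,\dots,O_{t-1}$. Stop just before observing the first $O_t$ for which $\mathcal I_t\ge60k$. By the chain rule, the divergence between the true law and the $\mathbb Q$-law of the planted pair and the stopped observations is at most $\lambda^2\cdot60k/2$. By (5),

$$\mathbb P(\mathcal I_{N+1}\ge60k)\le30\lambda^2+(\log2)/k\le1/10 .$$

Adding the probability excluded in Step 1 completes the proof. ∎

### Proof of Theorem 2

It suffices to prove the two terms separately.

*Step 1: Personalization.* Let $X$ be uniform on $n+1$ affinely independent points. Take $L=0$ and $U(a;x)=\Delta\,v_x\cdot s/m$, where $\Delta=40\varepsilon$ and the $v_x$ are independent uniform sign vectors. Affine independence ensures that $U$ has the required form.

Flipping one coordinate of one $v_x$ changes the law of the experiment by a divergence of at most $N\Delta^2/(2(n+1)m^2)$. If $N\le(n+1)m^2/\Delta^2$, Pinsker's inequality shows that each committed sign is wrong with probability at least $1/4$. Each wrong sign costs at least $\Delta/(5m)$ in click probability. The loss is therefore at least $\Delta/20>\varepsilon$.

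For the second term, we let $\mathscr X$ be a single point.

*Step 2: A code.* Let $\ell=640^2r$ with $r$ large. Choose $\ell$ independent uniform triples from $\{1,\dots,r\}^3$. Encode a seed $\xi\in\{0,1\}^r$ by its $\ell$ parities on these triples.

If $j$ of the parities sum identically to zero modulo 2, then $j$ is even and their triples use at most $3j/2$ indices. The probability that some $j$ triples do so is at most

$$\binom\ell j\binom r{3j/2}\Big(\frac{3j}{2r}\Big)^{3j}\le\big(C\sqrt{j/r}\big)^j\le4^{-j}$$

for $j\le2c_1\ell$, where $c_1\le1/240$ is a small absolute constant. These probabilities sum to less than one. We can therefore fix triples for which the codeword of a uniform seed is $2k$-wise independent and uniform, with $k=\lfloor c_1\ell\rfloor$.

*Step 3: One block.* A block has two groups of features. Each group consists of $r$ seed bits $\xi_i$, $\ell$ code bits $b_j$, and $2\ell$ slack bits $t_j,t_j'$. A block thus has at most $8\ell$ features. Let $\mathrm{Pen}$ be the sum, over both groups and all $j$, of

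$$(\xi_{i_1}+\xi_{i_2}+\xi_{i_3}+b_j+2t_j+2t_j'-4)^2,$$

where $(i_1,i_2,i_3)$ is the $j$th triple. If $b_j$ is the correct parity, the slack bits can make this term zero. Otherwise, the term is at least one.

Let $y,y'\in\{\pm1\}^\ell$ be the code bits of the two groups in sign form. Let $y_*,y_*'$ be the codewords of two independent uniform seeds. With $\kappa=2\sqrt{\log\ell}$, define

$$\Psi=y^\top Ay'-\frac{288}\lambda\sqrt\ell\,\mathrm{Pen}-\kappa(\mathbf 1\cdot y+\mathbf 1\cdot y')^2 .$$

Call the block *regular* if all of the following hold:

- $\max_{i,j}|A_{ij}|\le2\kappa$ and $\|W\|\le3\sqrt\ell$;
- $|\tilde y^\top W\tilde y'|\le2\ell\sqrt r=\lambda\ell^{3/2}/16$ for all pairs of codewords $\tilde y,\tilde y'$;
- $\kappa(\mathbf 1\cdot y_*+\mathbf 1\cdot y_*')^2\le\lambda\ell^{3/2}/16$.

The first condition holds with probability tending to one, by Gaussian tails and the standard bound $\mathbb P(\|W\|>3\sqrt\ell)\le e^{-\ell/2}$. The second fails with probability at most $2\cdot4^re^{-2r}$. The left side of the third has mean $2\kappa\ell$. For large $\ell$, the block is therefore regular with probability at least $1/2$.

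Consider a regular block, and expand $\Psi$ as a multilinear polynomial in the bits. Every pair coefficient is nonpositive, because $4A_{ij}\le8\kappa$ and all pair coefficients of $\mathrm{Pen}$ are nonnegative. The absolute values of all coefficients sum to at most $C\kappa\ell^2$.

The planted page has $\Psi\ge\frac78\lambda\ell^{3/2}$. For any page, let $\tilde y,\tilde y'$ be the codewords of its seeds. Let $d\le\mathrm{Pen}$ be the total Hamming distance from $(y,y')$ to $(\tilde y,\tilde y')$. Then

$$y^\top Wy'-\frac{288}\lambda\sqrt\ell\,\mathrm{Pen}\le\tilde y^\top W\tilde y'+6\sqrt2\,\ell\sqrt d-\frac{288}\lambda\sqrt\ell\,d\le\frac{\lambda\ell^{3/2}}8 .$$

Thus $\Psi\le(\rho+1/8)\lambda\ell^{3/2}$. A page with $\rho\le1/2$ falls short of the block maximum by at least $\lambda\ell^{3/2}/4$.

*Step 4: Many blocks.* Take $M=\lfloor m/(8\ell)\rfloor$ independent blocks, each conditioned to be regular, and set $u=\delta\sum_{j\le M}\Psi_j$. Let $U$ be the affine part of $u$, and let $g=0$. Assumption 1 holds if $C\delta m\ell\kappa\le1$.

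Suppose that $N\delta^2\le k/(20\ell)$. Fix one block and reveal all the others to the seller. Her clicks then have the form in Proposition 5. After conditioning on regularity, her committed page has $\rho>1/2$ in this block with probability at most $2/5$. Summing over blocks, her loss is at least

$$\frac1{10}\cdot\frac35\cdot\frac{\delta M\lambda\ell^{3/2}}4\ge c_2\,\delta m\sqrt\ell$$

for an absolute constant $c_2>0$.

Choose $\delta=2\varepsilon/(c_2m\sqrt\ell)$, so that the loss exceeds $\varepsilon$. The requirements on $\ell$ become $8\ell\le m$ and $C\varepsilon\sqrt{\ell\log\ell}\le1$. Both hold if $\ell$ is the largest multiple of $640^2$ below $c\min\{m,\varepsilon^{-2}/\log(1/\varepsilon)\}$, for a small $c$. This $\ell$ is sufficiently large when $m\ge m_0$ and $\varepsilon\le\varepsilon_0$. Hence

$$N^*>\frac{k}{20\ell\delta^2}\ge\frac{cm^2\ell}{\varepsilon^2}.\qquad∎$$

### Proof of Proposition 6

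Assume that $m$ is even, leaving one feature inert if necessary. Let $v=(w,-w)$, where $w$ is a uniform sign vector, so that $v\cdot s=2v\cdot a$. Put $d=2$ in case 1 and $d=3$ in case 2. With $\Delta=40\varepsilon\le1/64$, define

$$u(a)=\Delta\Big(\frac{2v\cdot a}m\Big)^d-\phi\Big(\frac{|a|}m\Big),\qquad\phi(t)=\frac18\Big(t^d-2^{-d}-d\,2^{1-d}\big(t-\tfrac12\big)\Big).$$

Since $2^d\Delta\le1/8$, all multilinear coefficients of order at least two are nonpositive. The absolute values of all coefficients sum to less than one. The instance is therefore admissible in the case under consideration.

We have $\phi\ge0$ on $[0,1]$ and $\phi(1/2)=0$. The page $s=v$ has utility $\Delta$, while any page with $|v\cdot s|\le m/2$ has utility at most $\Delta/4$.

Let $E$ be the event that the committed page has $|v\cdot s|>m/2$. Let $\mathbb P$ be the joint law of $v$ and the experiment, and let $\mathbb Q$ be this law with $\Delta=0$. For each fixed page, Hoeffding's inequality gives

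$$\mathbb P(|v\cdot s|>m/2)\le2e^{-m/16},\qquad\mathbb E(v\cdot s/m)^{2d}\le Cm^{-d}.$$

In particular, $\mathbb Q(E)\le2e^{-m/16}$.

In case 1, the experimental pages are independent of $v$ under $\mathbb P$. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CN\Delta^2/m^2$, and we apply (5). In case 2, they are independent of $v$ under $\mathbb Q$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le CN\Delta^2/m^3$, and we apply Pinsker's inequality.

In both cases, $N\le cm^3/\Delta^2$ implies $\mathbb P(E)\le1/2$ for large $m$. The loss is then at least $3\Delta/80>\varepsilon$. ∎

### Proof of Corollary 1

Let $\varepsilon=\max\{(m^2(n+1)/T)^{1/3},(m^2/T)^{1/5}\}$. If $\varepsilon>1/2$, the trivial regret bound $T$ suffices. Otherwise, $\Gamma\le2\varepsilon T$ and $\Lambda\le C\log T$. Theorem 1 bounds the regret by $2N_0+6\varepsilon T$, which gives the first claim.

Conversely, suppose that a policy has regret at most $\varepsilon_0T$ on every instance. Run it for $T$ periods, and commit to the display rule it used in a uniformly chosen period. This experiment has loss at most $\varepsilon_0$. On the set $\mathscr X$ from Step 1 of the proof of Theorem 2, this forces $T>cm^2(n+1)$. ∎
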